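# Broadcasting with many colors in random recursive DAGs: the exact noise threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a uniform random recursive $k$-DAG, each new vertex reads the colors of $k$ random predecessors through a noisy channel and then chooses its own color. For every $k$ and every number $q$ of colors, we find the exact noise level up to which the color counts can retain information about the roots. On one side of the threshold, the plurality rule retains information and a plurality vote extracts it. On the other side, the counts forget the roots in total variation, whatever color-symmetric rules the vertices use. The threshold equals the Kesten–Stigum bound when $q=2$ or $k\le5$. When $k\ge 6$ and $q$ is large, counting works beyond that bound, which is impossible for broadcasting on regular trees. The transition is then discontinuous, and information survives at the critical point.

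## 1 Introduction

Broadcasting problems ask whether a large noisy network carries any trace of its initial state. On regular trees the benchmark is the bound of Kesten and Stigum [12], which compares the growth of a small bias with random fluctuations. It is the reconstruction threshold for two symmetric colors (see Evans, Kenyon, Peres and Schulman [10]). With many colors it can be beaten by estimators that use the positions of the leaves (Mossel [15], Sly [21]). Mossel and Peres [16] showed that it cannot be beaten by counting colors.

Addario-Berry, Devroye, Lugosi and Velona [1] studied broadcasting on random recursive trees. Recent work on the majority vote in that setting includes Althaus, Hartung and Steiner [2] and Kardas, Shneer and Wachtel [23]. In a directed acyclic graph (DAG), a vertex has several parents and can correct errors. Makur, Mossel and Polyanskiy [13] analyzed this effect in layered DAGs. Briend, Devroye and Lugosi [7] analyzed it in random recursive DAGs with two colors, and left the case of more colors open.

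We solve that problem, and we show that its answer is the threshold for all rules that treat the colors symmetrically. Information can survive in two ways: as a small bias that decays more slowly than the fluctuations, or as a large bias that sustains itself. With two colors the first mechanism always tolerates more noise. With many colors the second can tolerate far more.

Section 1.1 defines the model and Section 1.2 states the results. Section 2 studies the mean-field map, and Section 3 finds the limits of the color proportions. The two halves of the main theorem are proved in Sections 4 and 5. The Appendix proves a convexity property of the plurality rule.

### 1.1 The model

Fix $k\ge1$ and $q\ge2$. The process starts from a *seed* of $n_0\ge1$ roots with colors in $[q]$. (In [7], $n_0=k$.) For $n\ge n_0$, vertex $n+1$ is added as follows.

- It draws $k$ parents uniformly, with replacement, from the $n$ existing vertices.
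- Each draw gives a *vote*. This is the parent's color, replaced independently with probability $p$ by a uniformly chosen different color.
- It applies a *rule*, a possibly randomized map $[q]^k\to[q]$, to the votes and takes the resulting color.

We assume $0<p<1-1/q$ and write
$$\lambda=1-\frac{pq}{q-1}\in(0,1).$$
Equivalently, a vote copies the parent with probability $\lambda$ and is uniform on $[q]$ otherwise.

A rule is *symmetric* if permuting the names of the colors in the input permutes the law of the output in the same way. Different vertices may be assigned different symmetric rules. The *plurality rule* returns a most frequent vote, breaking ties uniformly.

Let $N_n$ be the vector of color counts at time $n$, and let $X_n=N_n/n$. As in [7], we study estimators based on $N_n$. The *plurality vote* returns a most frequent color among the $n$ vertices, breaking ties uniformly. If the seed has a unique most frequent color, $R(n,\lambda)$ denotes the probability that the plurality vote misses that color when all vertices use the plurality rule. Random guessing has error $1-1/q$.

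### 1.2 Related results and the main theorems

For $q=2$ and odd $k$, put $\alpha_k=4\mathbb E(\mathrm{Bin}(k,1/2)-k/2)_+$. Theorem 1 of [7] shows that the majority vote beats random guessing exactly when $\lambda\alpha_k>1/2$, and that the proportions stay unbalanced exactly when $\lambda\alpha_k>1$. It concerns one rule and one estimator.

For general $q$, two constants are needed. Let $\Delta$ be the simplex of probability vectors on $[q]$, with vertices $e_i$ and center $u$. Let $\Pi(y)$ be the law of the plurality of $k$ independent votes with law $y$. For $s\in[0,1]$, put
$$z_s=u+s(e_1-u),\qquad \psi(s)=\Pi_1(z_s)-\Pi_2(z_s).$$
Then $\psi$ is a polynomial of degree at most $k$, and $\Pi(z_s)=z_{\psi(s)}$. Define
$$\alpha=\psi'(0),\qquad \beta=\sup_{0<s\le1}\frac{\psi(s)}s,\qquad \lambda_c=\min\Big\{\frac1{2\alpha},\frac1\beta\Big\}.$$

> **Theorem 1.** Let $k\ge1$ and $q\ge2$.
>
> (i) Suppose that $\lambda\alpha>1/2$ or $\lambda\beta\ge1$. Then, for every seed with a unique most frequent color,
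> $$\limsup_{n\to\infty}R(n,\lambda)<1-\frac1q .$$
>
> (ii) Suppose that $\lambda\alpha\le1/2$ and $\lambda\beta<1$. Assign arbitrary symmetric rules to the vertices. Then, for any two seeds of the same size, the total variation distance between the two laws of $N_n$ tends to $0$. In particular, $R(n,\lambda)\to1-1/q$.

Thus $\lambda_c$ is the exact threshold, and no symmetric rule and no estimator based on the counts improves on plurality. Part (ii) goes beyond [7] even for two colors.

Near $u$, an imbalance in the counts grows like $n^{\lambda\alpha}$, while fluctuations are of order $\sqrt n$. The Kesten–Stigum bound for this model is therefore $1/(2\alpha)$. It equals $\lambda_c$ if and only if $\beta\le2\alpha$.

> **Theorem 2.**
>
> (i) If $q=2$ or $k\le5$, then $\beta<2\alpha$.
>
> (ii) There is an absolute constant $q_0$ such that $\beta>2\alpha$ for all $k\ge6$ and $q\ge q_0$.
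>
> (iii) $\beta/\alpha\to\infty$ as $\min(k,q)\to\infty$.

The same comparison decides the order of the transition.

**Corollary 1.** *Fix a seed with a unique most frequent color, and let $A(\lambda)=1-1/q-\limsup_nR(n,\lambda)$. Then $A=0$ on $(0,\lambda_c)$. If $\beta<2\alpha$, then $A(\lambda_c)=0$ and $A$ is continuous at $\lambda_c$. If $\beta\ge2\alpha$, then $A(\lambda_c)>0$.*

We also describe the limiting proportions. At most one color can be macroscopically favored.

> **Theorem 3.** Let $k\ge3$, let all vertices use the plurality rule, and take any seed.
>
> (i) Almost surely, $X_n$ converges to a point $X_\infty=u+s(e_i-u)$, where $i\in[q]$ and $s\in[0,1)$ are random and $\psi(\lambda s)=s$.
>
> (ii) $\mathbb P\{X_\infty\ne u\}>0$ if and only if $\psi(\lambda s)=s$ has a root in $(0,1)$.
>
> (iii) $\mathbb P\{X_\infty=u\}$ is positive if $\lambda\alpha<1$ and zero if $\lambda\alpha>1$.
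>
> (iv) If $q\ge3$, then $\beta>\alpha$. For $1/\beta\le\lambda<1/\alpha$, balanced and unbalanced limits both have positive probability.

The coexistence in (iv) does not occur for two colors. Plurality dynamics has also been studied in populations of fixed size. See Becchetti et al. [4] and, for three noisy votes and two colors, d'Amore and Ziccardi [8].

## 2 The mean-field map and its regimes

We write $|\cdot|$ for the Euclidean norm. Given the past, the votes received by vertex $n+1$ are independent with law $f(X_n)$, where
$$f(x)=\lambda x+(1-\lambda)u .$$
For a symmetric rule, let $G(y)$ be the law of its output when the votes are independent with law $y$. The color of vertex $n+1$ then has conditional law $F_n(X_n)$, where $F_n=G_n\circ f$ and $G_n$ comes from the rule of that vertex.

The maps $F_n$ are polynomials of degree at most $k$ with uniformly bounded coefficients. With probability $(1-\lambda)^k$ all votes are resampled uniformly, and then the output is uniform. Hence every coordinate of $F_n$ is at least
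$$c_0=(1-\lambda)^k/q .$$

### 2.1 Plurality is the strongest amplifier

Define the *bias* of $x\in\Delta$ by
$$b(x)=\frac{q\max_ix_i-1}{q-1}.$$
Then $b(z_s)=s$, $b(f(x))=\lambda b(x)$ and $|x-u|\le 2q\,b(x)$.

The first inequality below is the optimality of the natural selection rule (Bahadur [3], Eaton [9]; for two colors see also Mossel [14]). The second is an instance of Schur concavity for the multinomial law (Rinott [20]). We include the short proofs.

**Lemma 1.** *If $y_1$ is a largest coordinate of $y\in\Delta$, then every symmetric rule satisfies*
$$G_1(y)\le\Pi_1(y)\le\Pi_1(z_{b(y)}).$$
*Moreover, on vectors with zero sum, the derivative $DG(u)$ is multiplication by a scalar $a\le\alpha$.*

*Proof.* Let $g_j(\nu)$ be the probability that the rule outputs $j$, given that the vector of vote counts is $\nu$. It does not depend on $y$. Averaging over permutations $\sigma$ of the colors and using symmetry,
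$$G_1(y)=\frac1{q!}\sum_\nu\binom k\nu\sum_jg_j(\nu)L_j(\nu),\qquad L_j(\nu)=\sum_{\sigma:\,\sigma(j)=1}\ \prod_ly_{\sigma(l)}^{\nu_l}.$$
If $\nu_j\ge\nu_l$, then $y_1^{\nu_j}y_i^{\nu_l}\ge y_1^{\nu_l}y_i^{\nu_j}$ for all $i$. Pairing $\sigma$ with $\sigma\circ(j\,l)$ gives $L_j(\nu)\ge L_l(\nu)$. So the plurality rule maximizes the sum.

For the second inequality we may assume $q\ge3$. Vary $y_2,y_3$ with their sum fixed, and condition on all counts other than $\nu_2,\nu_3$. This fixes $m=\nu_2+\nu_3$.

The chance that color 1 wins is a nonincreasing function of $\max(\nu_2,\nu_3)$. To see this, move one vote from the smaller count to the larger. If the larger count was at least $\nu_1$, color 1 now loses. Otherwise, the only possible change is one more color tied with color 1.

For $B\sim\mathrm{Bin}(m,r)$ and an integer $t$ with $m/2<t\le m$,
$$\frac d{dr}\mathbb P\{\max(B,m-B)\ge t\}=m\binom{m-1}{t-1}\big(r^{t-1}(1-r)^{m-t}-(1-r)^{t-1}r^{m-t}\big),$$
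which is nonnegative for $r\ge1/2$. Hence replacing $y_2,y_3$ by their average does not decrease $\Pi_1$. Repeatedly averaging the largest and smallest of $y_2,\dots,y_q$ leads in the limit to $z_{b(y)}$.

Finally, symmetry gives $G(u+s(e_i-u))=u+\psi_G(s)(e_i-u)$ for a polynomial $\psi_G$ with $\psi_G(0)=0$. We have just shown that $\psi_G\le\psi$ on $[0,1]$. The vectors $e_i-u$ span the vectors with zero sum, so $a=\psi_G'(0)\le\alpha$. ∎

### 2.2 Convexity of the plurality rule

For distinct colors $i,j,l$, define the divided differences
$$Q_{ij}(y)=\frac{\Pi_i(y)-\Pi_j(y)}{y_i-y_j},\qquad S_{ijl}(y)=\frac{Q_{ij}(y)-Q_{jl}(y)}{y_i-y_l}.$$
By the symmetry of $\Pi$, both are polynomials, and both are symmetric in their indices. The next lemma, proved in the Appendix, reduces the dynamics to one dimension.

**Lemma 2.** *If $k\ge3$ and $q\ge3$, then $S_{ijl}>0$ in the interior of $\Delta$. In particular, $S_{ijl}$ is bounded below by a positive constant on $f(\Delta)$.*

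Consider the mean-field equation
$$\dot x=\Pi(f(x))-x .\tag{2.1}$$
Along its solutions,
$$\frac d{dt}(x_i-x_j)=\big(\lambda Q_{ij}(f(x))-1\big)(x_i-x_j).\tag{2.2}$$
The order of the coordinates, including ties, is therefore preserved. If $x_i\ne x_l$, it follows from (2.2) that
$$\frac d{dt}\,\frac{x_j-x_l}{x_i-x_l}=-\lambda^2(x_i-x_j)\,S_{ijl}(f(x))\,\frac{x_j-x_l}{x_i-x_l}.\tag{2.3}$$
So the gaps between trailing colors shrink relative to their distance from the leader.

We also need an expansion at $u$ for $k,q\ge3$. We have $Q_{12}(z_s)=\psi(s)/s$, so $Q_{ij}(u)=\alpha$. The polynomial $Q_{ij}$ is symmetric in $y_i,y_j$, and also in the remaining variables. Hence, for $v$ with zero sum,
$$Q_{ij}(u+v)=\alpha+\kappa(v_i+v_j)+O(|v|^2),\tag{2.4}$$
with the same $\kappa$ for all pairs. Subtracting the expansions of $Q_{ij}$ and $Q_{jl}$ shows that $\kappa=S_{ijl}(u)>0$.

### 2.3 When is the Kesten–Stigum bound sharp?

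*Proof of Theorem 2.* Differentiating the multinomial probabilities at $s=0$ and using symmetry gives
$$\alpha=\frac{q\,\mathbb E\max_i\nu_i-k}{q-1},\tag{2.5}$$
where $\nu$ counts $k$ uniform votes. For $q=2$ this is $\alpha_k$. The color of the first vote has expected count $1+(k-1)/q$, so $\alpha\ge1$.

(i) If $k\le2$, then $\Pi(y)=y$ and $\alpha=\beta=1$. If $q=2$ and $k$ is odd, then $\psi'(s)=\alpha(1-s^2)^{(k-1)/2}$, so $\beta=\alpha$. If $q=2$ and $k$ is even, deleting a random vote shows that $\psi$ is the same as for $k-1$.

In general, generate a vote with law $z_s$ by forcing it to be 1 with probability $s$ and drawing it uniformly otherwise. Let $d_j$ be the difference between the winning probabilities of colors 1 and 2, given $j$ forced votes. Then
$$\psi(s)=\sum_{j=0}^k\binom kjs^j(1-s)^{k-j}d_j,\qquad d_0=0,\quad kd_1=\alpha,\quad d_j\le1\le\alpha .$$
With $r=1-s$, this gives $\psi(s)/s\le\alpha h_k(r)$, where
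$$h_k(r)=r^{k-1}+\frac{\mathbb P\{\mathrm{Bin}(k,s)\ge2\}}s=1+\sum_{i=1}^{k-2}(r^i-r^{k-1}).$$
The function $h_k$ increases with $k$. On $[0,1]$ we have $r-r^4\le1/2$, $r^2-r^4\le1/4$ and $r^3-r^4\le1/8$. Hence $\beta\le15\alpha/8$ for $k\le5$.

(iii) Put $H=(k+3k^2/q)^{1/4}\ge1$. A $\mathrm{Bin}(k,t)$ variable with $t\le1/q$ has fourth central moment at most $kt+3k^2t^2\le H^4/q$. By (2.5), $\alpha\le2H$.

Take $s=20H/k$, which is at most 1 for large $k$, uniformly in $q$. Draw the votes from $z_s$ and put $\mu=k(1-s)/q$. By Markov's inequality, the probability that some color other than 1 gets at least $\mu+2H$ votes is at most $1/16$. The count of color 1 has mean $\mu+20H$ and variance at most $k/q+20H\le21H^2$. By Chebyshev's inequality, it exceeds $\mu+2H$ with probability at least $1-21/324$.

Therefore $\Pi_1(z_s)\ge3/4$, so $\psi(s)\ge1/2$ and
$$\frac\beta\alpha\ge\frac k{80H^2}=\frac1{80}\Big(\frac1k+\frac3q\Big)^{-1/2}.$$

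(ii) By (iii), it suffices to treat each fixed $k\ge6$ as $q\to\infty$. With probability tending to one, the uniform votes differ from each other and from 1 and 2. So $d_1\to1/k$, and $d_j\to1$ for $j\ge2$. It follows that $\alpha\to1$ and $\beta\to\max_{[0,1]}h_k\ge h_6(0.7)>2.1$. ∎

## 3 Convergence of the color proportions

From now on, $C$ denotes constants that may depend on $k,q,\lambda$, the seed and the exponents we fix. They do not depend on the rules or on the starting time $m$.

### 3.1 Comparison with the mean-field equation

**Lemma 3.** *Assign arbitrary symmetric rules to the vertices, and fix $\gamma\in(0,1/2)$. For $m\ge n_0$, put $\varepsilon=m^{-\gamma}$. There are an event $\mathcal G_m$ and a random continuous, piecewise smooth path $x:[0,\infty)\to\Delta$ with $x(0)=X_m$ such that, on $\mathcal G_m$ and with $n=\lfloor me^t\rfloor$,*
$$|x(t)-X_n|+\big|\dot x(t)-F_n(x(t))+x(t)\big|\le C\varepsilon e^{-\gamma t}\qquad(t\ge0).$$
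*The conditional probability of $\mathcal G_m$, given the process up to time $m$, tends to 1 uniformly as $m\to\infty$.*

*Proof.* Let $\widetilde N(n)=N_m+\sum_{j=m}^{n-1}F_j(X_j)$, interpolated linearly between integers. Set $x(t)=\widetilde N(me^t)/(me^t)$. Then $x(t)\in\Delta$ and $\dot x=F_n(X_n)-x$.

Let $\mathcal G_m$ be the event that $|N_n-\widetilde N(n)|\le n^{1-\gamma}$ for all $n\ge m$. By Azuma's inequality, its complement has conditional probability at most
$$\sum_{n\ge m}2q\exp\big(-n^{1-2\gamma}/(2q)\big).$$
On $\mathcal G_m$ we have $|x(t)-X_n|\le Cn^{-\gamma}$. The claim follows because the $F_n$ are uniformly Lipschitz. ∎

**Lemma 4.** *Assign arbitrary symmetric rules to the vertices.*

*(a) If $\lambda\beta<1$ and $0<\delta<\min(1/4,1-\lambda\beta)$, then almost surely $|X_n-u|\le n^{-\delta}$ for all large $n$.*

*(b) Let $r\in(0,1)$ satisfy $\psi(\lambda r)<r$. If $m$ is large and $b(X_m)\le r$, then on $\mathcal G_m$ we have $b(x(t))\le r$ for all $t$.*

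*Proof.* The function $b=b(x(t))$ is Lipschitz. At almost every $t$, its derivative is $q\dot x_i/(q-1)$ for a largest coordinate $i$. By Lemmas 1 and 3, on $\mathcal G_m$,
$$\dot b\le\psi(\lambda b)-b+C\varepsilon e^{-\gamma t}.$$
In (b), the right side is negative for $b$ near $r$ once $m$ is large, so $b$ cannot pass $r$.

In (a), take $\gamma=1/3$ and use $\psi(\lambda b)\le\lambda\beta b$. This gives $b(x(t))=o(e^{-\delta t})$, and hence $|X_n-u|=o(n^{-\delta})$, on $\mathcal G_m$. Almost surely some $\mathcal G_m$ occurs. ∎

In the rest of this section and in Section 4, all vertices use the plurality rule.

### 3.2 The ordered regime

Call $\lambda$ *ordered* if $\psi(\lambda s)\ge s$ for some $s\in(0,1]$. Since $\psi(\lambda)<1$, this holds exactly when $\psi(\lambda s)=s$ has a root in $(0,1)$. It forces $k\ge3$. We also have
$$\beta>\alpha\ \text{ and }\ \lambda\beta\ge1\quad\Longrightarrow\quad\lambda\text{ is ordered}.\tag{3.1}$$
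Indeed, the supremum defining $\beta$ is then attained at some $\sigma>0$. The point $s=\sigma/\lambda$ satisfies $s\le\psi(\sigma)=\psi(\lambda s)\le1$.

The next result includes the critical case, in which the drift only touches zero. For two-color urns, convergence to such touchpoints was studied by Pemantle [18].

**Proposition 1.** *Suppose that $\lambda$ is ordered. There is $s_0>0$ such that, for any seed and all large $m$, the following event has positive probability: vertices $n_0+1,\dots,m$ have color 1, and*
$$X_{n,1}-X_{n,j}\ge s_0/4\qquad\text{for all }n\ge m\text{ and }j\ne1 .$$

*Proof.* Let $g(s)=\psi(\lambda s)-s$. We have $g(0)=0$, $g(1)<0$ and $g(s)\ge0$ for some $s>0$. So $g$ attains its maximum over $[0,1]$ at some $s_0\in(0,1)$. Then $g(s_0)\ge0$ and $g'(s_0)=0$, which gives
$$g(s)\ge-C(s-s_0)^2\qquad(0\le s\le1).\tag{3.2}$$

Condition on vertices $n_0+1,\dots,m$ having color 1, so that $X_m=e_1+O(1/m)$. Apply Lemma 3 with $\gamma=1/3$ and work on $\mathcal G_m$. Let $T$ be the first time at which $x_1-x_j=s_0/2$ for some $j\neq1$.

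Up to time $T$, equation (2.3) with $i=1$ holds with an additive error $O(\varepsilon e^{-t/3})$. By Lemma 2, the coefficient $\lambda^2(x_1-x_j)S_{1jl}$ is at least a positive constant. The ratios in (2.3) start at $O(1/m)$. Hence there is $\mu\in(0,1/3)$, independent of $m$, such that $|x_j-x_l|\le C\varepsilon e^{-\mu t}$ for $j,l\ne1$ and $t\le T$.

Put $s(t)=(qx_1(t)-1)/(q-1)$. We have shown that
$$|x(t)-z_{s(t)}|\le C\varepsilon e^{-\mu t}\qquad(t\le T),\tag{3.3}$$
which is trivially true when $q=2$. Since $\Pi(f(z_s))=z_{\psi(\lambda s)}$, it follows that
$$\dot s\ge g(s)-C\varepsilon e^{-\mu t}\qquad(t\le T).$$

Compare $s$ with $\ell(t)=s_0+\sqrt\varepsilon\,e^{-\mu t}$. For large $m$ we have $s(0)>\ell(0)$. At a first meeting time $t\le T$, (3.2) would give, for the left derivatives,
$$\dot s-\dot\ell\ge(\mu\sqrt\varepsilon-C\varepsilon)e^{-\mu t}>0,$$
which is impossible. So $s>s_0$ up to time $T$.

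By (3.3), all the gaps $x_1-x_j$ are then at least $s_0-C\varepsilon$ up to time $T$. Thus $T=\infty$ for large $m$. The bound $|x(t)-X_n|\le C\varepsilon$ completes the proof. ∎

### 3.3 The possible limits

We may write
$$X_{n+1}-X_n=\frac{\Pi(f(X_n))-X_n+\xi_{n+1}}{n+1},$$
where the $\xi_n$ are bounded martingale differences. Let $\varphi_t$ be the flow of (2.1). We use two standard results on such recursions.

**Limit sets** (Benaïm [5, Propositions 4.1, 4.2, 5.3 and Theorem 5.7]). Almost surely, the set $\mathcal L$ of limit points of $(X_n)$ is compact, connected and invariant under $\varphi$, and the flow restricted to $\mathcal L$ has no proper attractor.

Call a nonempty closed set $K\subsetneq\mathcal L$ a *trap* if $\varphi_t(K)$ lies in the interior of $K$ relative to $\mathcal L$, either for all $t>0$ or for all $t<0$. A forward trap contains a proper attractor. The complement of the interior of a backward trap is a forward trap. Hence $\mathcal L$ has no traps.

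**Unstable points** (Pemantle [17, Theorem 1]). Suppose that $\mathbb E[\langle\xi_{n+1},v\rangle_+\mid\text{past}]$ is bounded below by a positive constant, uniformly over unit vectors $v$ with zero sum. If the linearization of (2.1) at an equilibrium $z$ has an eigenvalue with positive real part, then $\mathbb P\{X_n\to z\}=0$.

The condition on the noise holds here because every color has conditional probability at least $c_0$.

*Proof of Theorem 3.* For $x\ne u$, let
$$\rho(x)=x_{\max}-x_{\min},\qquad\Theta(x)=\sum_j\frac{x_j-x_{\min}}{\rho(x)} .$$
If the coordinates of $x$ take two values, then $\Theta$ is a constant integer along the orbit of $x$. If they take at least three values, then $\Theta$ is strictly decreasing along the orbit, by (2.3) and Lemma 2.

We have $x_{\max}+x_{\min}-2/q=(1-2\Theta/q)\rho$. For $q\ge3$, (2.2) and (2.4) therefore give
$$\dot\rho/\rho=\lambda\alpha-1+\lambda^2\kappa(1-2\Theta/q)\rho+O(\rho^2).\tag{3.4}$$

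*Step 1: the coordinates of every $x\in\mathcal L$ take at most two values.* Suppose not. Moving $x$ along its orbit, we may assume that $\theta=\Theta(x)$ is not a multiple of $1/2$.

Assume first that $\lambda\alpha>1$, or that $\lambda\alpha=1$ and $\theta<q/2$. By (3.4), there is $r\in(0,\rho(x))$ such that $\dot\rho>0$ whenever $0<\rho\le r$ and $\Theta\le\theta$. Let
$$K=\mathcal L\cap\{\rho\ge r,\ \Theta\le\theta\}.$$
For $t>0$, the flow maps $K$ into $\{\rho>r,\ \Theta<\theta\}$. The set $K$ contains $x$ but not $\varphi_{-1}(x)$, so it is a forward trap.

In the remaining cases, $\dot\rho<0$ whenever $\rho$ is small and $\Theta\ge\theta$. Then $\mathcal L\cap\{\rho\ge r,\ \Theta\ge\theta\}$ is a backward trap for small $r$. Either way we have a contradiction.

*Step 2: convergence.* By Step 1, $\mathcal L$ lies in the star formed by the segments from $u$ to the uniform distributions $u_J$ on the sets $\emptyset\ne J\subsetneq[q]$. An orbit that meets one of these segments stays in it.

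Suppose that $x\in\mathcal L$ is not an equilibrium. Its whole orbit lies in $\Delta$, so $x$ is interior to a segment and cuts the star into two closed parts. The intersection of $\mathcal L$ with the part into which $x$ moves is a trap. Hence $\mathcal L$ consists of equilibria.

On each segment the vector field is polynomial. It is nonzero at $u_J$, because $\Pi(f(u_J))$ has full support. So the star contains finitely many equilibria. Being connected, $\mathcal L$ is a single point.

*Step 3: the leader is unique.* Let $z$ be one of these equilibria, and suppose that $z_i=z_j>z_l$ with $i\ne j$. By (2.2), $\lambda Q_{jl}(f(z))=1$. Lemma 2 then gives $\lambda Q_{ij}(f(z))>1$. By (2.2) again, the linear form $x_i-x_j$ is a left eigenvector of the linearization at $z$ with a positive eigenvalue. So $z$ is the limit with probability zero.

The remaining equilibria have the form stated in (i). Part (ii) follows from (i) and Proposition 1.

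*Step 4: the balanced limit.* The linearization at $u$ is multiplication by $\lambda\alpha-1$. So $u$ is the limit with probability zero if $\lambda\alpha>1$.

If $\lambda\alpha<1$, choose $r$ with $\psi(\lambda s)<s$ on $(0,r]$. For large $m$, the event $\{b(X_m)\le r\}\cap\mathcal G_m$ has positive probability. On this event, Lemma 4(b) gives $b(X_\infty)\le r$, and so $X_\infty=u$. This proves (iii).

Finally, for $q\ge3$, (2.4) gives $\psi(s)/s=\alpha+\kappa(1-2/q)s+O(s^2)$. Thus $\beta>\alpha$, and (iv) follows from (3.1), (ii) and (iii). ∎

## 4 When does the plurality vote beat random guessing?

Assume that color 1 is the unique most frequent color of the seed. Let $\mathcal E$ be the event that $N_{n,1}>N_{n,j}$ for all $n\ge n_0$ and $j\ne1$. The following lemma extends the reflection argument of [7].

**Lemma 5.** *For every $n$, we have $R(n,\lambda)\le(1-1/q)(1-\mathbb P(\mathcal E))$.*

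*Proof.* Let $W_n$ be the outcome of the plurality vote. For $j\ne1$, let $\tau_j$ be the first time colors 1 and $j$ have equal counts. Given $\tau_j\le n$, these two colors are equally likely to win, by symmetry. On $\{\tau_j>n\}$, color $j$ cannot win, since the difference of the two counts changes by at most one per step. Therefore
$$\mathbb P\{W_n=1\}-\mathbb P\{W_n=j\}=\mathbb P\{W_n=1,\ \tau_j>n\}\ge\mathbb P(\mathcal E).$$
Summing over $j\ne1$ gives the claim. ∎

*Proof of Theorem 1(i).* By Lemma 5, it suffices to show that $\mathbb P(\mathcal E)>0$. If $\lambda$ is ordered, this follows from Proposition 1.

Suppose that $\lambda$ is not ordered. Then $\lambda\alpha>1/2$, since otherwise we would have $\lambda\beta\ge1$ and $\beta>\alpha$, contrary to (3.1). Choose
$$\tfrac12<a<\min(1,\lambda\alpha),\qquad 1-a<\gamma<\tfrac12 .$$
Choose $r\in(0,1)$ so that $\lambda Q_{1j}(f(x))\ge a$ for all $j\ne1$ whenever $b(x)\le r$.

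For large $m$, there is positive probability that $X_m=z_{r/2}+O(1/m)$ and that color 1 leads strictly up to time $m$: add all the required vertices of color 1 first, and then the others. Condition on such a history, and work on the event $\mathcal G_m$ of Lemma 3.

Since $\psi(\lambda r)<r$, Lemma 4(b) gives $b(x(t))\le r$ for all $t$. By (2.2) and Lemma 3, each gap $d=x_1-x_j$ satisfies
$$\dot d\ge-(1-a)d-C\varepsilon e^{-\gamma t}$$
as long as it is positive. Because $\gamma>1-a$, integration gives
$$e^{(1-a)t}d(t)\ge d(0)-C\varepsilon\ge r/4$$
for large $m$. So $d$ never vanishes. At $t=\log(n/m)$,
$$X_{n,1}-X_{n,j}\ge\frac r4e^{-(1-a)t}-C\varepsilon e^{-\gamma t}>0 .$$
Hence $\mathcal E$ occurs. ∎

## 5 A lower bound for all symmetric rules

We force the processes started from two seeds to meet by adding a small drift to one of them, and we bound the relative entropy that this costs. Couplings of this kind are common for diffusions (see Hairer, Mattingly and Scheutzow [11]). At the critical point, the cost is made small by spreading the drift over a long time. The same principle underlies the Liouville theorems of Priola and Zabczyk [19].

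*Proof of Theorem 1(ii).* Let $\mathbf P$ and $\mathbf P'$ be the laws of the whole count sequence under the two seeds. Let $L$ be a Lipschitz constant for all the $F_n$ on $\Delta$, in both the Euclidean and the $\ell^1$ norms. By Lemma 1 and Taylor's formula, there are scalars $a_n\le\lambda\alpha\le1/2$ such that
$$|F_n(x')-F_n(x)-a_n(x'-x)|\le C\max(|x-u|,|x'-u|)\,|x'-x|.\tag{5.1}$$

Fix $\eta>0$, and take $\delta$ as in Lemma 4(a). Choose $m\ge\max(n_0,2)$ so that $2(3L+1)m^{-\delta}\le c_0$ and so that the event
$$\{|X_n-u|>n^{-\delta}\text{ for some }n\ge m\}\tag{5.2}$$
has probability at most $\eta$ under both $\mathbf P$ and $\mathbf P'$. For $\theta\in(0,1/4]$ and an integer $M>m$, both chosen later, put
$$\theta_n=\theta\quad(m\le n<M),\qquad\theta_n=3L+1\quad(n\ge M).$$

*The coupling.* Run processes $N$ and $N'$ independently from the two seeds up to time $m$. Write $X_n'=N_n'/n$ and $D_n=N_n'-N_n$. Let $\tau$ be the first $n\ge m$ at which $|X_n-u|$ or $|X_n'-u|$ exceeds $n^{-\delta}$.

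For $n\ge m$, given the joint past, let the color added to $N$ have law $F_n(X_n)$. Let the color added to $N'$ have law
$$\pi_n=F_n(X_n')-\mathbf 1_{\{n<\tau\}}\,\theta_nD_n/n .$$
This is a probability vector, because $D_n$ has zero sum and $\theta_n|D_n|/n\le c_0$ for $n<\tau$. Couple the two colors maximally.

The process $N$ has law $\mathbf P$. Let $\mathbf Q$ be the law of $N'$, and put $v_n=\mathbb E[|D_n|^2\mathbf 1_{\{n<\tau\}}]$. By the chain rule, the convexity of relative entropy and the inequality $\mathrm{KL}\le\chi^2$,
$$\mathrm{KL}(\mathbf Q\,\|\,\mathbf P')\le\sum_{n\ge m}\mathbb E\,\mathrm{KL}\big(\pi_n\,\|\,F_n(X_n')\big)\le\frac1{c_0}\sum_{n\ge m}\frac{\theta_n^2v_n}{n^2}.\tag{5.3}$$

Put $\zeta_n=\pi_n-F_n(X_n)$. The two added colors differ with probability $\|\zeta_n\|_1/2$, and in that case $|D_{n+1}-D_n|^2=2$. Hence
$$\mathbb E\big[|D_{n+1}|^2\mid\text{past}\big]=|D_n|^2+2\langle D_n,\zeta_n\rangle+\|\zeta_n\|_1 .\tag{5.4}$$

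*Before time $M$.* On $\{n<\tau\}$, (5.1) gives
$$2\langle D_n,\zeta_n\rangle\le(1-2\theta+Cn^{-\delta})\frac{|D_n|^2}n .$$
Also,
$$\|\zeta_n\|_1\le\frac{C|D_n|}n\le C\,\frac{n^{-\delta}|D_n|^2+n^\delta}n .$$
Therefore
$$v_{n+1}\le\Big(1+\frac{1-2\theta}n+\frac C{n^{1+\delta}}\Big)v_n+Cn^{\delta-1}.$$
We have $v_m\le2m^2$ and $\delta+2\theta\le3/4$. Iterating,
$$v_n\le Cn^{1-2\theta}\Big(m^2+\sum_{j\ge m}j^{\delta+2\theta-2}\Big)\le Cm^2n^{1-2\theta}\qquad(m\le n\le M),\tag{5.5}$$
where $C$ does not depend on $\theta$ or $M$.

*After time $M$.* Since $D_n$ has integer coordinates, $\|D_n\|_1\le|D_n|^2$. On $\{n<\tau\}$, the last two terms of (5.4) thus sum to at most
$$\big(2(L-\theta_n)+L+\theta_n\big)\frac{|D_n|^2}n=-\frac{|D_n|^2}n .$$
So $v_{n+1}\le(1-1/n)v_n$ for $n\ge M$. In particular, $v_n\le v_M$ for $n\geq M$, and $v_n\to0$.

*Conclusion.* Inserting these bounds in (5.3),
$$\mathrm{KL}(\mathbf Q\,\|\,\mathbf P')\le Cm^2\Big(\theta^2\sum_{n\ge m}n^{-1-2\theta}+M^{-2\theta}\Big)\le Cm^2\big(\theta+M^{-2\theta}\big).$$
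Choose $\theta$ small and then $M$ large, so that Pinsker's inequality gives $\|\mathbf Q-\mathbf P'\|_{\mathrm{TV}}\le\eta$.

The event (5.2) then has $\mathbf Q$-probability at most $2\eta$, so $\mathbb P\{\tau<\infty\}\le3\eta$. It follows that $\mathbb P\{N_n\ne N_n'\}\le3\eta+v_n$. The laws of the counts at time $n$ under $\mathbf P$ and $\mathbf P'$ are therefore within $4\eta+v_n$ of each other in total variation. Since $v_n\to0$ and $\eta$ is arbitrary, their distance tends to zero.

For the last assertion, let all vertices use the plurality rule, and let color 1 lead in the seed. Let $t_{n,j}(\lambda)$ be the total variation distance between the laws of $N_n$ for this seed and for the seed with colors 1 and $j$ exchanged. By symmetry, $\mathbb P\{W_n=1\}-\mathbb P\{W_n=j\}\le t_{n,j}(\lambda)$. Together with Lemma 5, this gives
$$0\le1-\frac1q-R(n,\lambda)\le\frac1q\sum_{j\ne1}t_{n,j}(\lambda),\tag{5.6}$$
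and the right side tends to zero. ∎

*Proof of Corollary 1.* Everything except the continuity follows from Theorem 1. Inequality (5.6) holds for all $\lambda$. Each $t_{n,j}$ is continuous in $\lambda$, and it is nonincreasing in $n$ by the Markov property. Hence, for every $n$,
$$\limsup_{\lambda\to\lambda_c}A(\lambda)\le\frac1q\sum_{j\ne1}t_{n,j}(\lambda_c).$$
If $\beta<2\alpha$, the right side tends to zero by Theorem 1(ii). ∎

## 6 Concluding remarks

Symmetry cannot be dropped from Theorem 1(ii). Suppose that the seed uses only colors 1 and 2. Let each vertex copy a random vote of one of these two colors, tossing a fair coin between them if there is no such vote. The counts then evolve as in the two-color tree model of [1], with correlation
$$\lambda\,\frac{1-(1-r)^k}{r},\qquad r=\lambda+\frac{2(1-\lambda)}q .$$
For $k=3$, $\lambda=0.3$ and large $q$, this exceeds $1/2$, so information survives although $\lambda_c$ is close to $1/2$. The unused colors serve to detect errors. We do not know the threshold over all rules.

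We have also not determined the exact set of pairs $(k,q)$ with $\beta>2\alpha$. For each given pair, this is a question about one explicit polynomial in one variable.

Finally, our results concern the color counts. Estimators that also see the graph can try to locate the roots, as in Briend, Calvillo and Lugosi [6], and Theorem 1(ii) does not apply to them.

## Appendix: proof of Lemma 2

Take $(i,j,l)=(1,2,3)$, and let $V=(y_1-y_2)(y_1-y_3)(y_2-y_3)$. For integers $a>b>c\ge0$, define $d_{abc}$ and $\sigma_{abc}$ by
$$\det\big(y_i^a,\ y_i^b,\ y_i^c\big)_{i=1,2,3}=V\,d_{abc}\,\sigma_{abc}(y),\qquad d_{abc}=\frac{(a-b)(b-c)(a-c)}2 .$$
Then $\sigma_{abc}$ is the Schur polynomial of the partition $(a-2,b-1,c)$, normalized to equal 1 at $(1,1,1)$. It is positive at positive arguments.

Sra [22, Theorem 2] proved that, at positive arguments, normalized Schur polynomials are nondecreasing in the dominance order on partitions of a given integer. In particular,
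$$\sigma_{a+j,\,b,\,c-j}\ge\sigma_{abc}\qquad(0\le j\le c).\tag{A.1}$$

By definition,
$$V\,S_{123}=\Pi_1\,(y_2-y_3)-\Pi_2\,(y_1-y_3)+\Pi_3\,(y_1-y_2).$$
The right side is the antisymmetrization of $y_2\Pi_1(y)$ in $y_1,y_2,y_3$.

Group the terms of $\Pi_1$ by the vote counts $\nu_4,\dots,\nu_q$. Each group carries the positive factor $k!\prod_{l\ge4}y_l^{\nu_l}/\nu_l!$, which we omit. We show that every group contributes a nonnegative amount to $S_{123}$.

Fix a group, and put $m=k-\nu_4-\dots-\nu_q$. Let $w(\nu_1,\nu_2,\nu_3)$ be the probability that color 1 wins with these counts. The group contributes to $y_2\Pi_1$ the polynomial
$$\sum_{a+b+c=m+1}\frac{b\,w(a,b-1,c)}{a!\,b!\,c!}\,y_1^ay_2^by_3^c ,$$
where the terms with $b=0$ are zero. Monomials with a repeated exponent vanish under antisymmetrization.

Now let $a>b>c$. Of the six arrangements of these exponents, only $(a,b,c)$, $(a,c,b)$ and $(b,a,c)$ can have a nonzero coefficient. In the first two, color 1 is strictly ahead of colors 2 and 3. It then wins with a probability $w_a$ that depends only on $a$ and on the group. So the group contributes to $S_{123}$ the amount
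$$\sum_{\substack{a>b>c\ge0\\a+b+c=m+1}}\Big[(b-c)\,w_a-a\,w(b,a-1,c)\Big]\frac{d_{abc}\,\sigma_{abc}}{a!\,b!\,c!}.\tag{A.2}$$

The negative part of a term is nonzero only if $a=b+1$ and $b\ge\nu_l$ for all $l\ge4$. In that case colors 1 and 2 are tied, so $w(b,a-1,c)\le1/2$. Also, $w_{a+j}=1$ for all $j\ge0$. With $r=b-c\ge1$, the negative part has absolute value at most
$$\frac{r(r+1)}4\cdot\frac{a\,\sigma_{abc}}{a!\,b!\,c!}.\tag{A.3}$$

We offset it by the positive parts of the terms indexed by $(a+j,b,c-j)$, for $0\le j\le c$. By (A.1), their sum is at least
$$\frac{\sigma_{abc}}{2\,b!}\sum_{j=0}^c\frac{(j+1)(r+j)^2(a-c+2j)}{(a+j)!\,(c-j)!}\ \ge\ \frac{r^2\sigma_{abc}}{2\,b!}\sum_{j=0}^c\frac{(a+j)-(c-j)}{(a+j)!\,(c-j)!}\ =\ \frac{r^2}2\cdot\frac{a\,\sigma_{abc}}{a!\,b!\,c!},$$
because the last sum telescopes to $a/(a!\,c!)$. This is at least (A.3), since $r\ge1$.

Within a group, there is at most one negative part for each value of $b$. So no positive part is used twice, and (A.2) is nonnegative.

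For strict positivity, consider the group with $m=k$. Its only term with $b=1$ is $(k,1,0)$. Since $k\ge3$, this term has no negative part. Its positive part is strictly positive and was not used above. ∎
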